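# Sharp bounds on the price of independent regret minimization in flexible demand scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flexible device facing interval price uncertainty can choose the schedule of least worst-case regret. This article asks how much a fleet loses when each device does so on its own. We consider price-taking, interruptible devices with constant rated powers and common price intervals. The worst-case total regret exceeds the fleet optimum by a factor of at most 2 if all devices share one availability window, 3 if all windows are contiguous, and 4 for arbitrary windows. All three constants are sharp, and the proof of the second uses the four color theorem. The fleets approaching 3 and 4 have price intervals of very different widths. Scheduling at the nominal prices is known to lose a factor of at most 2, so individual hedging can be collectively worse than ignoring uncertainty. We also prove that, for contiguous windows, no rule without communication guarantees a factor below 2 and the optimal fleet regret is NP-hard to compute.

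**KEYWORDS**

aggregation, electric vehicles, flexible demand, graph coloring, minimax regret

## 1 INTRODUCTION

Large populations of electric vehicles and other flexible loads are easiest to operate when each device schedules itself in response to a price signal [1, 2]. If the devices do not influence prices, this separation often costs nothing. Individual minimizers of expected cost also minimize the expected cost of the fleet. The same holds for worst-case cost under interval uncertainty, because the upper prices are worst for everyone. Other robust cost formulations for several vehicles are studied in [3].

Dong, Angeli, De Paola and Strbac [4] proposed minimax regret as a less conservative criterion. They solved the problem for one device and suggested running their algorithm in parallel across a fleet, leaving the effect on prices as an open problem. A different question arises even when prices are unaffected. The scenario that one device regrets most may be harmless to another, so separate devices can pay to hedge risks that would have offset each other. *How far from the fleet optimum can individually optimal schedules be?*

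For one device with on/off schedules, the problem is minmax regret selection [5]. With continuous power it is the randomized version studied in [6]. For general feasible sets, optimizing at the interval midpoints gives at most twice the optimal regret [7, 8], and instance-dependent refinements appear in [9, 10]. Minmax regret linear programming is hard on general polytopes [11, 12]. These results compare solutions for a single regret objective. Regret-minimizing agents coupled through congestion are studied in [13]. We know of no earlier bound on the loss from splitting a regret objective among agents who share only the uncertainty.

This article shows that the worst-case loss is exactly a factor of 2, 3 or 4, for a common window, contiguous windows and arbitrary windows, respectively. Two different deadlines already raise it from 2 to 3. The same constants give the largest factor by which pooling can reduce the sum of the individual regret guarantees. The main step reduces devices with any energy requirement to a coloring problem on the time slots. This is combined with the opposite-scenario bound of Chassein and Goerigk [9] and with arguments about directed cuts [14, 15].

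Section 2 sets up the model. Section 3 states the main results and treats the upper bounds and the alternatives to independent scheduling. Section 4 constructs the extremal fleets, and Section 5 concludes. Technical proofs are in the appendices.

## 2 PRELIMINARIES AND SETUP

### 2.1 Device regret and fleet regret

We use the device model of [4], with unit time slots $\mathcal T=\{1,\dots,T\}$. The price vector $\Pi$ belongs to
$$\mathcal D=\prod_{t\in\mathcal T}[a_t,b_t],\qquad 0\le a_t\le b_t .$$
Write $w=b-a$ for the widths and $m=(a+b)/2$ for the nominal prices. Device $i\in\{1,\dots,N\}$ has an availability window $\mathcal A_i\subseteq\mathcal T$, a rated power $P_i>0$ and an energy requirement $K_iP_i$. Its feasible set is
$$\mathcal U_i=\Big\{u\in\mathbb R^T:\ 0\le u\le P_i\mathbf 1_{\mathcal A_i},\ \sum_t u(t)=K_iP_i\Big\}.$$
A window is *contiguous* if it consists of consecutive slots.

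**Assumption 1.** Each $K_i$ is an integer with $1\le K_i\le|\mathcal A_i|$. The set $\mathcal D$ is common to all devices and does not depend on their schedules.

This assumption is in force throughout, unless stated otherwise. Define
$$r_i(u,\Pi)=\Pi\cdot u-\min_{v\in\mathcal U_i}\Pi\cdot v,\qquad R_i(u)=\max_{\Pi\in\mathcal D}r_i(u,\Pi),\qquad R_i^*=\min_{u\in\mathcal U_i}R_i(u).$$
The cost of the fleet and its cost under perfect information are both sums over devices. The worst-case regret of a fleet schedule $\mathbf u=(u_1,\dots,u_N)$ and its optimal value are therefore
$$R_F(\mathbf u)=\max_{\Pi\in\mathcal D}\sum_i r_i(u_i,\Pi),\qquad R_F^*=\min_{\mathbf u\in\prod_i\mathcal U_i}R_F(\mathbf u).$$

Two kinds of fleet schedule need no coordination.

- In an *independent schedule* $\hat{\mathbf u}$, each $\hat u_i$ minimizes $R_i$.
- In a *nominal schedule* $\mathbf x$, each $x_i$ equals $P_i\mathbf 1_{X_i}$, where $X_i$ consists of $K_i$ slots of $\mathcal A_i$ with the smallest nominal prices.

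The definitions give
$$R_F^*\le R_F(\hat{\mathbf u})\le\sum_iR_i^*\le\sum_iR_i(x_i).\tag{1}$$

### 2.2 Opposite scenarios and price levels

For $\sigma\in\{-1,1\}^T$, let $\Pi^\sigma_t=m_t+\sigma_tw_t/2$. We call slot $t$ *high* if $\sigma_t=1$ and *low* otherwise, and we write $z_t=(1+\sigma_t)/2$. Since $r_i$ is convex in $\Pi$, the maxima above are attained at these extreme scenarios. The first lemma is the bound of [9] in our notation.

**Lemma 1.** For every $\sigma$,
$$2R_F^*\ge\sum_i\big[r_i(x_i,\Pi^\sigma)+r_i(x_i,\Pi^{-\sigma})\big].$$

*Proof.* Every feasible $\mathbf u$ satisfies $2R_F(\mathbf u)\ge\sum_i[r_i(u_i,\Pi^\sigma)+r_i(u_i,\Pi^{-\sigma})]$. The right side equals $2\sum_i m\cdot u_i$ plus a constant, so $\mathbf x$ minimizes it. ∎

**Lemma 2.** Let $X\subseteq\mathcal A_i$ with $|X|=K_i$. For $\Pi\in\mathcal D$ and a price level $\theta$, put
$$h(\theta)=|\{t\in X:\Pi_t>\theta\}|,\qquad l(\theta)=|\{t\in\mathcal A_i\setminus X:\Pi_t\le\theta\}|.$$
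Then
$$r_i(P_i\mathbf 1_X,\Pi)=P_i\int_0^\infty\min\{h(\theta),l(\theta)\}\,d\theta.\tag{2}$$

*Proof.* The prices in $X$ sum to $\int_0^\infty h\,d\theta$. The window has $K_i-h+l$ prices at most $\theta$, so exactly $\max\{h-l,0\}$ of its $K_i$ smallest prices exceed $\theta$. Integrating this count and subtracting gives (2). ∎

## 3 THE PRICE OF INDEPENDENT SCHEDULING

### 3.1 Sharp bounds

The main result consists of an upper bound and matching constructions.

**Theorem 1.** Under Assumption 1, every independent schedule satisfies
$$R_F(\hat{\mathbf u})\le\sum_iR_i^*\le\Gamma R_F^*,\tag{3}$$
where

1. $\Gamma=2$ if all devices have the same window;
2. $\Gamma=3$ if all windows are contiguous;
3. $\Gamma=4-2/k$ if there are $k$ distinct windows of any shape. In particular, $\Gamma=4$ is always valid.

**Theorem 2.** For every $\varepsilon\in(0,1)$ and in each case below, some fleet satisfying Assumption 1 has a unique independent schedule and
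$$R_F(\hat{\mathbf u})\ge(\Gamma-\varepsilon)R_F(\mathbf x)\ge(\Gamma-\varepsilon)R_F^*>0.$$

1. $\Gamma=2$, with two devices, a common window and equal price widths.
2. $\Gamma=3$, with only two distinct windows, both contiguous and starting at slot 1.
3. $\Gamma=4$, with windows of two slots, not necessarily adjacent.

Theorem 2 is proved in Section 4. For Theorem 1, consider the slots whose price can fall on either side of the level $\theta$:
$$C(\theta)=\{t\in\mathcal T:a_t\le\theta<b_t\},\qquad C_i(\theta)=C(\theta)\cap\mathcal A_i.$$
Call a graph on $\mathcal T$ a *pairing graph* if, for all $i$ and $\theta$, it has $\lfloor|C_i(\theta)|/2\rfloor$ pairwise disjoint edges inside $C_i(\theta)$. This condition does not involve the energy requirements or the rated powers.

**Lemma 3.** If some pairing graph has a proper coloring with $2q$ colors, where $q$ is a positive integer, then
$$\sum_iR_i(x_i)\le(4-2/q)\,R_F^*.$$

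*Proof.* See Appendix A.

**Lemma 4.** A fleet with a common window has a pairing graph that is a forest. A fleet with contiguous windows has a planar pairing graph.

*Proof.* See Appendix B.

*Proof of Theorem 1.* Suppose there are $k$ distinct windows. Take the forest of Lemma 4 for each of them. Their union is a pairing graph for the whole fleet. Each of its subgraphs on $j$ vertices has at most $k(j-1)$ edges, and hence a vertex of degree at most $2k-1$. Removing such vertices in turn and coloring them in reverse order uses at most $2k$ colors. Lemma 3 with $q=k$, together with (1), proves statements 1 and 3.

For contiguous windows, use the planar graph of Lemma 4. Every planar graph has a proper coloring with four colors, by the theorem of Appel and Haken (see [16]). Lemma 3 with $q=2$, together with (1), proves statement 2. ∎

The constant 4 alone can also be derived from the bound on random sets for nonnegative submodular functions in [17]. The smaller constants depend on the pairing graph.

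**Remark 1.** Suppose $R_F^*>0$. An aggregator can implement a fleet optimum and bill device $i$ its perfect-information cost plus the share $R_i^*/\sum_jR_j^*$ of the realized fleet regret. The budget balances, and the worst-case regret of every device is divided by $\sum_jR_j^*/R_F^*$. By Theorems 1 and 2, the suprema of this gain over the three classes are 2, 3 and 4.

**Remark 2.** Inequality (3) does not need $K_i$ to be an integer. If $K_i=K+f$ with $K$ an integer and $0<f<1$, consider two devices on $\mathcal A_i$ with parameters $(K,(1-f)P_i)$ and $(K+1,fP_i)$. Every linear function has the same minimum over $\mathcal U_i$ as over the sum of their feasible sets, so these two convex sets coincide. Splitting the device therefore preserves $R_F^*$ and cannot decrease $\sum_iR_i^*$. A part with $K=0$ is discarded.

### 3.2 Alternatives to independent scheduling

A *local rule* assigns each device a feasible schedule, possibly at random, using only $\mathcal D$ and that device's own parameters. Lemma 1, applied to a worst scenario for $\mathbf x$, recovers the known guarantee $R_F(\mathbf x)\le2R_F^*$ [7, 8]. For contiguous windows, no local rule has a better guarantee.

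**Theorem 3.** For every local rule and every integer $n\ge2$, there is a fleet of two devices with contiguous windows, and all price intervals equal to $[0,1]$, on which the rule's expected value of $R_F$ is at least $(2-2/n)R_F^*>0$.

*Proof.* Since $r_i$ is affine in the schedule, it suffices to bound the regret of the mean schedules $u_1,u_2$ at one fixed scenario.

Take $T=n^2$ and unit rated powers. Device 1 has window $\mathcal T$ and $K_1=1$. Some block $B$ of $n$ consecutive slots carries at most $1/n$ of its energy. Give device 2 the window $B$ and $K_2=n-1$. Some $\tau\in B$ has $u_2(\tau)\ge1-1/n$. With price 0 on $B\setminus\{\tau\}$ and price 1 elsewhere, each device has regret at least $1-1/n$.

If instead device 1 uses $\tau$ and device 2 uses $B\setminus\{\tau\}$, their total regret is
$$\Big(\Pi_\tau-\min_{t\in\mathcal T}\Pi_t\Big)+\Big(\max_{t\in B}\Pi_t-\Pi_\tau\Big)\le1 .$$
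Thus $R_F^*\le1$. Positivity follows from (3), since $R_1^*>0$. ∎

The other alternative is to solve the fleet problem centrally. Its difficulty also depends on the windows.

**Theorem 4.** Let Assumption 1 hold, with rational data encoded in binary. For a common window, $R_F^*$ is the value of a linear program of polynomial size. For contiguous windows, computing $R_F^*$ is NP-hard.

*Proof.* See Appendix D.

## 4 EXAMPLES

The three families below prove Theorem 2. In each of them, every device hedges between exactly two slots. Let $\mathbf e_t$ denote the $t$th unit vector.

**Lemma 5.** Let $s,t\in\mathcal A_i$ be distinct slots with $a_s\le a_t<b_s\le b_t$, and put
$$g=b_s-a_t,\qquad\gamma=\frac{g}{w_s+w_t},\qquad\mu=a_t+\gamma w_t=b_s-\gamma w_s .$$
Suppose that a set $L$ of $K_i-1$ other slots of $\mathcal A_i$ have upper prices strictly below $\mu$, and that all remaining slots of $\mathcal A_i$ have lower prices strictly above $\mu$. Then the unique minimizer of $R_i$ is
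$$\hat u_i=P_i\big(\mathbf 1_L+(1-\gamma)\mathbf e_s+\gamma\mathbf e_t\big).$$

*Proof.* See Appendix C.

Comparing $\hat u_i$ with the on/off schedules on $L\cup\{t\}$ and $L\cup\{s\}$ gives
$$r_i(\hat u_i,\Pi)\ge P_i\max\{(1-\gamma)(\Pi_s-\Pi_t),\ \gamma(\Pi_t-\Pi_s)\}.\tag{4}$$
The right side equals $P_i(1-\gamma)g$ whenever one of $s,t$ is high and the other is low. In all three families $R_F(\hat{\mathbf u})>0$, so $R_F^*>0$ by (3).

### 4.1 Common window, constant uncertainties

Let $M\ge2$. Take three slots with intervals
$$[0,M+1],\qquad[M,2M+1],\qquad[2M,3M+1].$$
Two devices of unit power are available throughout, with $K_1=1$ and $K_2=2$. Lemma 5 applies to the pairs $(1,2)$ and $(2,3)$, with $g=1$ and $\gamma=1/(2M+2)$. In the scenario (high, low, high), inequality (4) gives
$$R_F(\hat{\mathbf u})\ge2-\frac1{M+1}.$$
At an extreme scenario, the nominal schedule has total regret $z_1(1-z_2)+z_2(1-z_3)\le1$. Letting $M\to\infty$ proves statement 1 of Theorem 2. For $M=10$ the ratio is already at least $21/11$.

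### 4.2 Common arrival, two deadlines

Let $n\ge1$, $M\ge3$ and $\ell_j=M^{2j}$. The horizon consists of the *wide* slots $s_0,\dots,s_n$ followed by the *narrow* slots $c_1,\dots,c_n$, with intervals
$$s_j:\ [\ell_j,\ \ell_{j+1}+1],\qquad c_j:\ [\ell_j+1-M,\ \ell_j+M].$$
For each $j=1,\dots,n$ there are three devices.

| Type | Window | $K$ | $P$ | Pair $(s,t)$ | $g$ | Range of $\mu$ |
|---|---|---|---|---|---|---|
| I | wide slots | $j$ | $1$ | $(s_{j-1},s_j)$ | $1$ | $(\ell_j,\ \ell_j+1)$ |
| II | all slots | $2j-1$ | $1/M$ | $(s_{j-1},c_j)$ | $M$ | $(\ell_j+1-M,\ \ell_j)$ |
| III | all slots | $2j$ | $1/M$ | $(c_j,s_j)$ | $M$ | $(\ell_j+1,\ \ell_j+M)$ |

To check the last column, note that wide slots have width at least $M^2$ and narrow slots have width $2M-1$. For types II and III this gives $\gamma<1/M$ and $\gamma w_{c_j}<2$.

The $2j-2$ intervals of $s_0,\dots,s_{j-2},c_1,\dots,c_{j-1}$ lie strictly below the interval of $c_j$. Those with index greater than $j$ lie strictly above it. Lemma 5 therefore applies to every device.

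Make all wide slots high and all narrow slots low. By (4), types II and III each have regret at least $1-1/M$. Type I has regret at least
$$\frac{\ell_{j+1}-\ell_j}{\ell_{j+1}-\ell_{j-1}+2}\ge1-\frac1{M^2-1}\ge1-\frac1M .$$
Hence $R_F(\hat{\mathbf u})\ge3n(1-1/M)$.

The nominal prices increase along $s_0,c_1,s_1,c_2,\dots$, so each nominal schedule uses $L\cup\{s\}$. Its integrand in (2) vanishes outside $[a_t,b_s)$ and is at most 1 there. On this range only $s$ and $t$ can contribute to $h$ and $l$, except that for types II and III a third slot can contribute on $[\ell_j,\ell_j+1)$. At an extreme scenario, the three devices with index $j$ therefore have total regret at most
$$z_{s_{j-1}}(1-z_{s_j})+z_{s_{j-1}}(1-z_{c_j})+z_{c_j}(1-z_{s_j})+\frac2M\ \le\ 1+z_{s_{j-1}}-z_{s_j}+\frac2M .$$
The inequality follows by checking the four values of $(z_{s_{j-1}},z_{s_j})$. Summing over $j$ gives $R_F(\mathbf x)\le n+1+2n/M$, and so
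$$\frac{R_F(\hat{\mathbf u})}{R_F(\mathbf x)}\ge\frac{3n(1-1/M)}{n+1+2n/M}.$$
Letting $M,n\to\infty$ proves statement 2. For large $M$, the ratio exceeds 2 already at $n=3$, with seven slots and nine devices.

### 4.3 Arbitrary windows, constant lower prices

This family is built on the overlapping tournaments of [15, Theorem 3.1]; see also [14]. Let $d\ge2$, $n=d^2$, $T=n+d-1$ and $M>1$. Slot $t$ has interval $[0,M^t]$.

For each block $\{j+1,\dots,j+d\}$ with $0\le j<n$, and each pair $s<t$ in that block, create a device with window $\{s,t\}$, $K=1$ and $P=M^{-s}$. There are $N=nd(d-1)/2$ devices.

When all slots are high, (4) shows that each device has regret at least
$$\frac{M^t-M^s}{M^t+M^s}\ge\frac{M-1}{M+1}.$$
Thus $R_F(\hat{\mathbf u})\ge N(M-1)/(M+1)$.

The nominal schedule of a device uses $s$. Its regret at an extreme scenario is
$$z_s(1-z_t)=\tfrac12|z_s-z_t|+\tfrac12(z_s-z_t).$$
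Each block has at most $d^2/4$ pairs with $z_s\ne z_t$. For two fixed positions within a block, the sum of $z_s-z_t$ over all blocks telescopes to at most $d$. Consequently
$$R_F(\mathbf x)\le\frac{nd^2}8+\frac d2\binom d2=N\left(\frac d{4(d-1)}+\frac1{2d}\right).$$
Letting $M,d\to\infty$ proves statement 3 and completes the proof of Theorem 2. ∎

In this family the nominal schedule has no regret when all prices are high. Each independent device, however, has moved a little power into an expensive slot, and all of these hedges lose at once.

**Remark 3.** Without interruptibility, no constant bound holds. Give slot $t$ the interval $[t,t+d+1]$. For $j=1,\dots,d$, let device $j$ run at unit power throughout either $\{j,\dots,j+d-1\}$ or $\{j+d,\dots,j+2d-1\}$, and allow convex combinations of the two profiles.

The cost of the first profile minus that of the second ranges over $[-2d^2-d,\ d]$. The minimax regret weight on the second profile is therefore $1/(2d+2)$, and the fleet regret at the nominal prices is $d^3/(2d+2)$.

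If all devices use their first profiles, device $j$ has regret $d$ when its first block is entirely high and its second entirely low. It has regret 0 at every other extreme scenario. These events exclude one another, since slot $j+d$ lies in the first block of every later device. Hence $R_F^*\le d$, and the loss factor is at least $d^2/(2d+2)$.

## 5 CONCLUSION

For price-taking interruptible devices under common interval uncertainty, the worst-case price of independent regret minimization is 2, 3 or 4, according to whether the windows are common, contiguous or arbitrary. In the last two classes, nominal scheduling has a strictly better fleet guarantee, and that guarantee is the best available to any local rule.

These are worst-case statements, and the constructions for 3 and 4 use very unequal price widths. The sharp constants under a bounded ratio of widths remain open. We also do not know whether $4-2/k$ is sharp for $k\ge3$ windows, or which local rule is best for a common window.

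## REFERENCES

1. Ma Z, Callaway DS, Hiskens IA. Decentralized charging control of large populations of plug-in electric vehicles. *IEEE Trans Control Syst Technol.* 2013;21(1):67-78.
2. De Paola A, Angeli D, Strbac G. Price-based schemes for distributed coordination of flexible demand in the electricity market. *IEEE Trans Smart Grid.* 2017;8(6):3104-3116.
3. Korolko N, Sahinoglu Z. Robust optimization of EV charging schedules in unregulated electricity markets. *IEEE Trans Smart Grid.* 2017;8(1):149-157.
4. Dong Z, Angeli D, De Paola A, Strbac G. An iterative algorithm for regret minimization in flexible demand scheduling problems. *Adv Control Appl.* 2021;3(4):e92.
5. Averbakh I. On the complexity of a class of combinatorial optimization problems with uncertainty. *Math Program.* 2001;90:263-272.
6. Mastin A, Jaillet P, Chin S. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043; 2014.
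7. Kasperski A, Zieliński P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf Process Lett.* 2006;97:177-180.
8. Conde E. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Oper Res Lett.* 2010;38:326-327.
9. Chassein A, Goerigk M. A new bound for the midpoint solution in minmax regret optimization with an application to the robust shortest path problem. *Eur J Oper Res.* 2015;244:739-747.
10. Gilbert H, Spanjaard O. A double oracle approach to minmax regret optimization problems with interval data. arXiv:1602.01764; 2016.
11. Averbakh I, Lebedev V. On the complexity of minmax regret linear programming. *Eur J Oper Res.* 2005;160:227-231.
12. Kasperski A, Zieliński P. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935; 2026.
13. Meir R, Parkes D. Congestion games with distance-based strict uncertainty. arXiv:1411.4943; 2014.
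14. Alon N, Bollobás B, Gyárfás A, Lehel J, Scott A. Maximum directed cuts in acyclic digraphs. *J Graph Theory.* 2007;55(1):1-13.
15. Ai J, Gerke S, Gutin G, Yeo A, Zhou Y. Bounds on maximum weight directed cut. arXiv:2304.10202; 2023.
16. Robertson N, Sanders D, Seymour P, Thomas R. The four-colour theorem. *J Combin Theory Ser B.* 1997;70:2-44.
17. Feige U, Mirrokni VS, Vondrák J. Maximizing non-monotone submodular functions. *SIAM J Comput.* 2011;40(4):1133-1153.
18. Antoniadis A, Hüffner F, Lenzner P, Moldenhauer C, Souza A. Balanced interval coloring. *Proceedings of STACS*; 2011.
19. Rosenstiehl P, Tarjan RE. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput Geom.* 1986;1:343-353.
20. Tamassia R, Tollis IG. A unified approach to visibility representations of planar graphs. *Discrete Comput Geom.* 1986;1:321-341.
21. Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. *Theor Comput Sci.* 1976;1:237-267.

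## APPENDIX A. PROOF OF LEMMA 3

Choose $q$ of the $2q$ colors uniformly at random, and set $\sigma_t=1$ exactly on the slots with those colors. As in the standard bound for cuts [15, Theorem 2.1(d)], the ends of each edge receive opposite signs with probability $p=q/(2q-1)$.

Fix a device $i$ and a level $\theta$, and write $X=X_i$ and $C=C_i(\theta)$. Put
$$h_0=|\{t\in X:a_t>\theta\}|,\qquad l_0=|\{t\in\mathcal A_i\setminus X:b_t\le\theta\}|,\qquad n_0=h_0+l_0 .$$
In every scenario, the counts of Lemma 2 are at most $\bar h=h_0+|C\cap X|$ and $\bar l=l_0+|C\setminus X|$. With $\rho=\rho(\theta)=\min\{\bar h,\bar l\}$, it follows that
$$R_i(x_i)\le P_i\int_0^\infty\rho(\theta)\,d\theta.\tag{A1}$$
Let $\nu=\lfloor|C|/2\rfloor$. Since $2\rho\le n_0+|C|\le n_0+2\nu+1$ and all these numbers are nonnegative integers, we have $\rho\le n_0+\nu$.

Let $(h,l)$ and $(h',l')$ be the counts for $\Pi^\sigma$ and $\Pi^{-\sigma}$. Let $c_+$ and $c_-$ be the numbers of slots of $C$ with $\sigma_t=1$ and $\sigma_t=-1$. Each slot of $C$ has price above $\theta$ in exactly one of the two scenarios. Hence
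$$h+h'\ge\bar h,\qquad l+l'\ge\bar l,\qquad h+l'=n_0+c_+,\qquad h'+l=n_0+c_- .$$
The sum $\min\{h,l\}+\min\{h',l'\}$ is the smallest of the four left sides.

Fix $\nu$ disjoint edges of the pairing graph inside $C$, and let $Z$ count those whose ends have opposite signs. Then $Z\le\min\{c_+,c_-\}$ and $\mathbb EZ=p\nu$. If $\rho>0$, we obtain
$$\min\{h,l\}+\min\{h',l'\}\ \ge\ \min\{\rho,\ n_0+Z\}\ \ge\ \rho\,\frac{n_0+Z}{n_0+\nu},$$
where the last step uses $\rho\le n_0+\nu$ and $Z\le\nu$. The left side thus has expectation at least $p\rho$, which is also true when $\rho=0$.

Integrating over $\theta$ and using (2) and (A1) gives
$$\mathbb E\big[r_i(x_i,\Pi^\sigma)+r_i(x_i,\Pi^{-\sigma})\big]\ge p\,R_i(x_i).$$
Sum over $i$ and apply Lemma 1. This yields $2R_F^*\ge p\sum_iR_i(x_i)$, and $2/p=4-2/q$. ∎

## APPENDIX B. PROOF OF LEMMA 4

Slots with $a_t=b_t$ belong to no $C(\theta)$ and are left isolated.

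**Common window $\mathcal A$.** We use a sweep over interval endpoints, related to those used for balanced interval coloring [18]. Process the endpoints of the intervals in $\mathcal A$ in increasing order, breaking ties arbitrarily. Slot $t$ becomes active at $a_t$ and inactive at $b_t$. Starting from the graph with no edges, maintain the following invariant:

- The graph is a forest.
- The active slots are partitioned into groups. Each group is an edge, except for at most one singleton.
- Different groups lie in different components.

When a slot becomes active, it is isolated and forms a new singleton. When a slot becomes inactive, remove it from its group but keep its edges in the graph. Either event leaves at most two singletons. If there are two, join them by an edge and merge their groups. They lay in different components, so the invariant is restored.

After all endpoints at most $\theta$ have been processed, the active set is $C(\theta)\cap\mathcal A$. Its groups supply the required disjoint edges.

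**Contiguous windows.** Join $s<t$ if, for some $\theta$, they are consecutive elements of $C(\theta)$ in time order. Each $C_i(\theta)$ is a run of consecutive elements of $C(\theta)$. It therefore spans a path, and alternate edges of this path give the required disjoint edges.

It remains to prove planarity, which is the usual argument for visibility graphs [19, 20]. For each edge $\{s,t\}$, choose one level $\theta$ that witnesses it and draw the horizontal segment from $(s,\theta)$ to $(t,\theta)$. For each nonisolated slot $t$, draw the shortest vertical segment containing the ends of its edges at abscissa $t$. This segment lies in $\{t\}\times[a_t,b_t)$.

No slot strictly between $s$ and $t$ belongs to $C(\theta)$, so a horizontal segment meets vertical segments only at its ends. Two horizontal segments share at most an end. Contracting each vertical segment to a point gives a plane drawing of the graph. ∎

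## APPENDIX C. PROOF OF LEMMA 5

By scaling, take $P_i=1$, and drop the index $i$. Write $y^+=\max\{y,0\}$. Every feasible $v$ satisfies $\Pi\cdot v\ge K\mu-\sum_{\tau\in\mathcal A}(\mu-\Pi_\tau)^+$. Therefore
$$r(\hat u,\Pi)\le\sum_{\tau\in\mathcal A}\big[\hat u(\tau)(\Pi_\tau-\mu)+(\mu-\Pi_\tau)^+\big].$$
The terms with $\tau\notin\{s,t\}$ vanish. The term for $s$ is at most
$$\max\{(1-\gamma)(b_s-\mu),\ \gamma(\mu-a_s)\}=\gamma(1-\gamma)w_s ,$$
and similarly the term for $t$ is at most $\gamma(1-\gamma)w_t$. Hence $R(\hat u)\le(1-\gamma)g$.

Now let $v$ be feasible with $R(v)\le(1-\gamma)g$. We show that $v=\hat u$. Let $\Pi'$ have $s$ high and $t$ low, let $\Pi''$ have $s$ low and $t$ high, and let both equal $m$ elsewhere. The vector $\bar\Pi=(1-\gamma)\Pi'+\gamma\Pi''$ equals $\mu$ at $s$ and $t$. It is strictly smaller on $L$ and strictly larger on the rest of $\mathcal A$.

Compare $v$ with $L\cup\{t\}$ under $\Pi'$, and with $L\cup\{s\}$ under $\Pi''$. Averaging the two comparisons with weights $1-\gamma$ and $\gamma$ gives
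$$R(v)\ \ge\ \bar\Pi\cdot v-\sum_{\tau\in L}m_\tau-(1-\gamma)a_t-\gamma a_s\ \ge\ \mu-(1-\gamma)a_t-\gamma a_s=(1-\gamma)g .$$
Equality must hold throughout. This forces $v=1$ on $L$ and $v(s)+v(t)=1$. Taken separately, the two comparisons now give
$$R(v)\ge v(s)\,g,\qquad R(v)\ge v(t)(b_t-a_s)=v(t)\,\frac{(1-\gamma)g}{\gamma}.$$
Thus $v(s)\le1-\gamma$ and $v(t)\le\gamma$, so $v=\hat u$. ∎

## APPENDIX D. PROOF OF THEOREM 4

### D.1 Common window

This part is a standard use of assignment duality. Let the window be $\mathcal A$. Put $y=\sum_iu_i$ and $S_j=\sum_{i:K_i\ge j}P_i$ for $1\le j\le|\mathcal A|$. Under perfect information, the fleet draws power $S_j$ in the $j$th cheapest slot. Since $S_j$ is nonincreasing, its cost is the minimum of $\sum_{t\in\mathcal A}\Pi_tS_{\pi(t)}$ over bijections $\pi:\mathcal A\to\{1,\dots,|\mathcal A|\}$. Hence
$$R_F(\mathbf u)=\max_\pi\sum_{t\in\mathcal A}\ \max_{c\in\{a_t,b_t\}}c\,\big(y(t)-S_{\pi(t)}\big).$$
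By duality, $R_F^*$ is the minimum of $\sum_t\xi_t+\sum_j\eta_j$ subject to $u_i\in\mathcal U_i$ and
$$\xi_t+\eta_j\ge c\,\big(y(t)-S_j\big)\qquad\text{for all }t\in\mathcal A,\ 1\le j\le|\mathcal A|,\ c\in\{a_t,b_t\}.$$

### D.2 Contiguous windows

Computing the independence number $\alpha(G)$ of a planar graph $G=(V,E)$ is NP-hard [21]. By [19, 20], one can construct in polynomial time a drawing of $G$, with polynomially bounded positive integer coordinates, of the following kind:

- Vertices $v$ are pairwise disjoint vertical segments, spanning heights $[\underline y_v,\overline y_v]$.
- Each edge $f=\{v,v'\}$ is a horizontal segment at height $y_f$ joining the segments of $v$ and $v'$. It meets no other vertex segment and overlaps no other edge segment.

**Construction.** Let $M=7(|V|+|E|)$. Create the following slots:

- for each vertex $v$, a slot $v$ with interval $[M^{2\underline y_v-1},\ M^{2\overline y_v+1}]$;
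- for each vertex $v$, a companion slot with certain price $b_v-1$;
- for each edge $f$, a slot $f$ with certain price $\theta_f=M^{2y_f}$.

Order the vertex and edge slots by abscissa, using midpoints for edges and breaking ties arbitrarily. Place each companion immediately after its vertex.

For each $v$, create a device with $K=P=1$ whose window consists of $v$ and its companion. For each $f=\{v,v'\}$, create a device with $P=1/\theta_f$ whose window runs from $v$ to $v'$. This window contains $f$.

Both $v$ and $v'$ have lower price at most $\theta_f/M$ and upper price at least $M\theta_f$. No other vertex or edge in the window, apart from $f$, reaches height $y_f$, and companion prices are one less than an odd power of $M$. So every slot of the window other than $v,v',f$ has either upper price at most $\theta_f/M$ or lower price greater than $\theta_f$. Let $L_f$ be the set of slots of the first kind, and give the device $K=|L_f|+1$.

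The nominal schedule $\mathbf x$ uses $v$ for each vertex device and $L_f\cup\{f\}$ for each edge device.

**Regret of the nominal schedule.** At an extreme scenario, a vertex device has regret $z_v$. An edge device has regret 0 if $z_v=z_{v'}=1$. Otherwise its integrand in (2) is at most 2 below $\theta_f/M$, equals 1 on $[\theta_f/M,\theta_f)$, and vanishes from $\theta_f$ onward. In both cases its regret is within $1/M$ of $1-z_vz_{v'}$. Thus $R_F(\mathbf x)$ is within $|E|/M$ of
$$\max_{z\in\{0,1\}^V}\Big[\sum_vz_v+\sum_{\{v,v'\}\in E}(1-z_vz_{v'})\Big]=|E|+\alpha(G).$$
The equality holds because setting $z_v=0$ at one end of an edge with $z_v=z_{v'}=1$ never decreases the objective.

**Near-optimality of the nominal schedule.** Let $\Pi$ attain $R_F(\mathbf x)$. Put $\delta=2/M$ and $\bar\Pi=(1-\delta)\Pi+\delta m$. For every vertex $v$ and every edge $f$ containing it,
$$\bar\Pi_v\le b_v-\frac{w_v}M\le b_v-1,\qquad \bar\Pi_v\ge\frac{b_v}M\ge\theta_f .$$
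Each $x_i$ therefore minimizes $\bar\Pi\cdot u$ over $\mathcal U_i$. For every feasible $\mathbf u$,
$$R_F(\mathbf u)\ge\sum_i\big[(1-\delta)r_i(u_i,\Pi)+\delta\,r_i(u_i,m)\big]\ge(1-\delta)R_F(\mathbf x),$$
because the middle expression equals $\sum_i\bar\Pi\cdot u_i$ plus a constant and is minimized by $\mathbf x$.

Combining these estimates with $R_F^*\le R_F(\mathbf x)$ gives
$$\big|R_F^*-|E|-\alpha(G)\big|\le\frac{3(|V|+|E|)}M<\frac12 .$$
Rounding $R_F^*$ to the nearest integer thus determines $\alpha(G)$. All windows are contiguous and all data have polynomial bit length, which completes the reduction. ∎
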